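# Sharp summability of Lagrange multipliers for convex programs with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise constraint on the gradient defines a convex set with empty interior in $L_2$. Passing to its generating space restores Slater's condition, but yields a multiplier only in $L_\infty^*$. We determine when the multiplier can be chosen as summable as the data, for an arbitrary convex integrand whose effective domain is a bounded neighbourhood of the origin. On a convex domain in $\mathbb R^n$, $n\ge2$, and for $1<p<\infty$, data in $L_p$ always admit a multiplier in $L_p$ if and only if $p\le2$ or $n=2$. In particular, the dual program is solvable in the original Hilbert space. For $n\ge3$ there is a program with bounded data that has no multiplier in any $L_p$ with $p>2$.

## 1 Introduction

Lagrange duality in a Banach space usually rests on an interior point, and pointwise constraints rarely have one. If $K\subset\mathbb R^n$ is a convex body with $0\in\operatorname{int}K$, the set $C$ of $K$-valued fields has empty interior in $L_2(\Omega;\mathbb R^n)$. Cheng and Mao [7] meet such difficulties by moving to the *generating space* $\bigcup_{\lambda>0}\lambda(C\cap-C)$, which here is $L_\infty$. Slater's condition holds in that space, and they apply this to elastic–plastic torsion. The price is a multiplier in $L_\infty^*$, that is, a finitely additive measure.

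We ask when a better multiplier exists. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, and let $X$ be the space of Lipschitz functions on $\mathbb R^n$ that vanish outside $\Omega$. Consider the program

$$
\min\Big\{J(w)=\int_\Omega\big(F(\nabla w)-fw\big)\,dx:\ w\in X\Big\}.\tag{1.1}
$$

The convex function $F$ equals $+\infty$ outside a bounded set, so it contains the constraint. Torsion corresponds to $F(\xi)=|\xi|^2/2$ on the unit ball. A multiplier for a solution $u$ is a field $\sigma$ with

$$
-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(\nabla u)\ \text{ a.e.}
$$

**Problem 1.1.**

I. If $f\in L_2$, is there a multiplier in the original space $L_2$, whatever $F$ is?

II. For which $n$ and $p$ does $f\in L_p$ always give a multiplier in $L_p$?

Brezis [4] found a bounded multiplier for planar torsion with constant $f$. For more general data, multipliers were obtained as measures [8] and as elements of $L_\infty^*$ [1, 2].

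When $F$ is the indicator function of the Euclidean ball, $|\sigma|$ is a transport density. It inherits $L_p$ bounds from the data in every dimension [11, 12, 19]. Together with [5], this also covers classical torsion on convex domains. Integrands of radial type, including the Born–Infeld integrand, are studied in [3, 6, 10]. Koch and Kristensen [15] consider essentially smooth extended-valued integrands at the level of $L_1$. We know of no $L_p$ bound with $p>1$ for a general $F$.

Sections 2–6 solve Problem 1.1 for $1<p<\infty$. We prove the following.

*(1) If $1<p\le2$, every $f\in L_p$ has a multiplier in $L_p$. The bound does not depend on the dimension, and no smoothness, symmetry or strict convexity of $F$ is needed (Theorem 5.1).*

*(2) In the plane the same holds for all $1<p<\infty$, and bounded data have an exponentially integrable multiplier (Theorem 5.1).*

*(3) If $n\ge3$, there are $F$ and a bounded $f$ such that no multiplier lies in any $L_p$ with $p>2$ (Theorem 6.3).*

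Thus the $L_p$ theory of transport densities extends to all convex integrands up to the exponent $2$, and in dimension at least three it extends no further. Section 7 applies the result to Lagrange duality with box constraints.

The estimates use the fact that, for smooth data, $\nabla\sigma$ has real eigenvalues. This fact and identities of Reilly's type [17] underlie the second-order estimates in [9, 14], which require an ellipticity assumption. We avoid that assumption by comparing volumes under the maps $x\mapsto x+t\sigma(x)$. The counterexample is built from a displacement interpolation in the sense of McCann [16].

Throughout, $n\ge2$, $0\in\Omega$ and $d=\operatorname{diam}\Omega$. We write $B(x,r)$ for closed balls, $B_r=B(0,r)$, and $F^*$ for the conjugate of $F$.

## 2 Preliminaries

**Definition 2.1.** An *integrand* is a lower semicontinuous convex function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose effective domain is a bounded neighbourhood of $0$.

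Subtracting an affine function from $F$ changes $J$ by a constant and shifts the multipliers by a constant vector. We therefore always assume $F\ge F(0)=0$. Fix $r,R>0$ and $L\ge0$ with $F\le L$ on $B_r$ and $\operatorname{dom}F\subset B_R$, and put

$$
\kappa=2R/r,\qquad \ell=2L/r .
$$

Then $F^*$ is Lipschitz and nonnegative, and $F^*(z)\ge r|z|-L$.

**Definition 2.2.** Let $f\in L_1(\Omega)$.

i) A *flow* is a field $\sigma\in L_1(\Omega;\mathbb R^n)$ with $-\operatorname{div}\sigma=f$ in distributions.

ii) A *multiplier* is a flow with $\sigma\in\partial F(\nabla u)$ a.e. for some $u\in X$.

**Lemma 2.3.** *The program (1.1) has a solution. A flow $\sigma$ is a multiplier if and only if $\int_\Omega F^*(\sigma)\le-\min J$. In that case the functions $u\in X$ with $\sigma\in\partial F(\nabla u)$ a.e. are exactly the solutions.*

*Proof.* Existence follows from the Arzelà–Ascoli theorem and weak lower semicontinuity. Truncation and mollification give $\int\sigma\cdot\nabla w=\int fw$ for all $w\in X$. Hence

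$$
J(w)+\int_\Omega F^*(\sigma)=\int_\Omega\big(F(\nabla w)+F^*(\sigma)-\sigma\cdot\nabla w\big).
$$

The function under the last integral is nonnegative, and it vanishes exactly where $\sigma\in\partial F(\nabla w)$. ∎

**Definition 2.4.** A convex function $G:\mathbb R^n\to\mathbb R$ is *regular* if $\nabla G$ is Lipschitz and strongly monotone, $\nabla G(0)=0$, and

$$
|\nabla G(\alpha\nu)|\le\kappa\,|\nabla G(\alpha\nu)\cdot\nu|+\ell\qquad(\alpha\in\mathbb R,\ |\nu|=1).\tag{2.1}
$$

**Lemma 2.5.** *Let $F_\varepsilon(\xi)=\min_\zeta\{F(\zeta)+|\xi-\zeta|^2/(2\varepsilon)\}$. Then $G_\varepsilon(\xi)=F_\varepsilon(\xi)+\varepsilon|\xi|^2/2$ is regular.*

*Proof.* Only (2.1) needs proof. Put $z=\nabla F_\varepsilon(\xi)$. Then $\xi=\zeta+\varepsilon z$ with $z\in\partial F(\zeta)$, so $z\cdot\zeta\ge F^*(z)\ge r|z|-L$. If $|z|\ge\ell$, then

$$
z\cdot\xi\ge|z|\,(r/2+\varepsilon|z|)\ge\kappa^{-1}|z|\,(R+\varepsilon|z|)\ge\kappa^{-1}|z||\xi| .
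$$

So $F_\varepsilon$ satisfies (2.1). Adding $\varepsilon\xi$ to $z$ preserves (2.1), because $z\cdot\xi\ge0$ and $\kappa\ge1$. ∎

For regular $G$ and bounded $f$ there is a unique $u\in H_0^1(\Omega)$ with

$$
-\operatorname{div}\sigma=f,\qquad\sigma=\nabla G(\nabla u).\tag{2.2}
$$

The comparison principle holds for this equation, and difference quotients give $\sigma\in H^1_{\rm loc}$. We call the data *smooth* if $G$ and $\partial\Omega$ are $C^\infty$ and $f\in C^\infty(\overline\Omega)$. In that case $u\in C^\infty(\overline\Omega)$ [13, Chapters 6 and 13–15].

**Remark 2.6.** The estimates of Section 4 need only be proved for smooth data. Indeed, exhaust $\Omega$ by smooth convex domains, mollify $f$ and $G$, and subtract a linear function from the mollified $G$ so that its gradient vanishes at $0$. These gradients converge uniformly to $\nabla G$ and satisfy (2.1) with $\ell+o(1)$. By strong monotonicity the solutions converge in $H^1_0(\Omega)$. The fields $\sigma$ then converge in $L_2$, and Fatou's lemma applies.

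## 3 Boundary fluxes and a homotopy formula

In this section $G$ is regular and the data are smooth. Let $\nu$ be the outer unit normal. On $\partial\Omega$ write $\nabla u=a\nu$ and $s=\sigma\cdot\nu$. Thus $s=\pi_\nu(a)$, where

$$
\pi_\nu(\alpha)=\nabla G(\alpha\nu)\cdot\nu
$$

is an increasing diffeomorphism of $\mathbb R$ that fixes $0$.

**Lemma 3.1.** *We have $|s|\le d\|f\|_\infty$, and for $1\le q<\infty$,*

$$
\int_{\partial\Omega}|s|^q\le d^{\,q-1}\int_\Omega|f|^q .
$$

*Proof.* Fix $\lambda\ge0$. Let $v$ solve (2.2) with a smooth right-hand side $g\ge\max\{f,-\lambda\}$, and let $s_v$ be its boundary flux. By comparison $v\ge u$, so $s_v\le s$.

Fix $x_0\in\partial\Omega$ with normal $\nu$. Convexity gives $0\le(x_0-x)\cdot\nu\le d$ on $\overline\Omega$. The function

$$
b(x)=-\int_0^{(x_0-x)\cdot\nu}\pi_\nu^{-1}\big(\lambda(d-\tau)\big)\,d\tau
$$

is nonpositive there, vanishes at $x_0$, and satisfies $-\operatorname{div}\nabla G(\nabla b)=-\lambda\le g$. Hence $b\le v$. Comparing normal derivatives at $x_0$ gives $s_v(x_0)\le\lambda d$. Therefore

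$$
\int_{\partial\Omega}(s-\lambda d)_+\le\int_{\partial\Omega}(s-s_v)=\int_\Omega(g-f).
$$

Let $g$ tend uniformly to $\max\{f,-\lambda\}$, and apply the same argument to $-u$ and $G(-\xi)$. This gives

$$
\int_{\partial\Omega}(|s|-\lambda d)_+\le\int_\Omega(|f|-\lambda)_+ .
$$

The choices $\lambda=\|f\|_\infty$ and $\lambda=0$ give the uniform bound and the case $q=1$. For $q>1$, multiply by $\lambda^{q-2}$ and integrate in $\lambda$. ∎

The matrix $M=\nabla\sigma=\nabla^2G(\nabla u)\nabla^2u$ is the product of a positive definite matrix and a symmetric matrix. Its eigenvalues are therefore real, and their sum is $-f$. Writing $e_2$ for their second elementary symmetric function, we get

$$
e_2(M)\le f^2/2,\qquad\text{and}\qquad \det M\le f^2/4\ \text{ if }n=2.\tag{3.1}
$$

For $(x,\vartheta)\in\Sigma=\partial\Omega\times[0,1]$ put

$$
\hat\sigma=\nabla G(\vartheta a\nu),\qquad A=\nabla^2G(\vartheta a\nu).
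$$

Let $W\ge0$ be the shape operator of $\partial\Omega$, and let $A_\top$ be the compression of $A^{-1}$ to $\nu^\perp$. The operator $N=A_\top^{-1}W$ has nonnegative eigenvalues. Define two measures on $\Sigma$ by

$$
d\mu=a\,(A\nu\cdot\nu)\,d\vartheta\,d\mathcal H^{n-1},\qquad dk=\vartheta a\operatorname{tr}N\,d\mu .
$$

Since $a(A\nu\cdot\nu)=\partial_\vartheta\,\pi_\nu(\vartheta a)$, the projection of $|\mu|$ to $\partial\Omega$ is $|s|\,\mathcal H^{n-1}$. Moreover

$$
k\ge0,\qquad|\hat\sigma|\le\kappa|s|+\ell,\tag{3.2}
$$

where the second inequality follows from (2.1).

**Lemma 3.2.** *For $c,t\in\mathbb R$ and every locally bounded Borel function $\Phi$,*

$$
\int_\Omega\Phi(cx+t\sigma)\det(cI+tM)=c^n\!\int_\Omega\Phi(cx)+t\int_\Sigma\Phi(cx+t\hat\sigma)\det(cI+t\vartheta aN)\,d\mu .\tag{3.3}
$$

*Proof.* Both sides integrate $\Phi$ against finite signed measures with compact support, so we may assume that $\Phi$ is smooth. Pull back the closed form $\Phi(y)\,dy_1\wedge\dots\wedge dy_n$ by

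$$
T(x,\vartheta)=cx+t\nabla G(\vartheta\nabla u(x))
$$

and apply Stokes' theorem on $\overline\Omega\times[0,1]$. The faces $\vartheta=1$ and $\vartheta=0$ give the two integrals over $\Omega$.

Let $(\nu,\tau_1,\dots,\tau_{n-1})$ be a positively oriented orthonormal frame. The lateral face has density $\Phi(T)\det(\partial_\vartheta T,\partial_{\tau_1}T,\dots,\partial_{\tau_{n-1}}T)$, where

$$
\partial_\vartheta T=taA\nu,\qquad \partial_\tau T=A(cA^{-1}+t\vartheta aW)\tau+t\vartheta(\partial_\tau a)A\nu .
$$

The last term does not affect the determinant, which therefore equals

$$
ta\det A\,\det(cA_\top+t\vartheta aW).
$$

Cramer's rule gives $\det A\det A_\top=A\nu\cdot\nu$, and (3.3) follows. ∎

## 4 Estimates without ellipticity constants

Let $G$ be regular, let $f$ be bounded, and let $\sigma$ be given by (2.2). We shall prove

$$
\|\sigma\|_p\le C(p,\kappa)\big(d\,\|f\|_p+\ell\,|\Omega|^{1/p}\big)\tag{4.1}
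$$

for $1<p\le2$, and for all $1<p<\infty$ when $n=2$. Lower-order terms are handled by Young's inequality in the form

$$
\ell^{p-1}d\|f\|_1\le\ell^p|\Omega|+d^p\|f\|_p^p .
$$

**Proposition 4.1.** *In every dimension,*

$$
\|\sigma\|_2^2\le9\kappa d^2\|f\|_2^2+4\ell d\|f\|_1 .
$$

*Proof.* We may assume that the data are smooth. In (3.3) take $c=1$ and $\Phi(y)=d^2-|y|^2$, which is nonnegative on $\overline\Omega$. Both sides are polynomials in $t$. Comparing the coefficients of $t^2$ gives

$$
\int_\Omega|\sigma|^2=2\int_\Omega f\,x\cdot\sigma+\int_\Omega\Phi(x)e_2(M)+2\int_\Sigma x\cdot\hat\sigma\,d\mu-\int_\Sigma\Phi(x)\,dk .
$$

By (3.1), (3.2) and Lemma 3.1, the right-hand side is at most

$$
2d\|f\|_2\|\sigma\|_2+\tfrac12d^2\|f\|_2^2+2d\big(\kappa d\|f\|_2^2+\ell\|f\|_1\big).
$$

Now use $2d\|f\|_2\|\sigma\|_2\le\frac12\|\sigma\|_2^2+2d^2\|f\|_2^2$ and $\kappa\ge1$. ∎

The map $f\mapsto\sigma$ is nonlinear, so Marcinkiewicz's theorem does not apply directly. We follow its proof, with an $L_1$ penalty in place of the splitting of $f$.

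**Proposition 4.2.** *In every dimension, (4.1) holds for $1<p<2$.*

*Proof.* For $\lambda>0$ put

$$
m(\lambda)=\int_\Omega\min\{f^2/\lambda^2,\ |f|/\lambda\}.
$$

Let $v$ minimize $\int(G(\nabla v)+\lambda|v-u|)$ over $H^1_0(\Omega)$. Put $\sigma_v=\nabla G(\nabla v)$ and $E=\{u\ne v\}$. Then $-\operatorname{div}\sigma_v=g$, where $|g|\le\lambda$ and $g=\lambda\operatorname{sign}(u-v)$ on $E$. Off $E$ we have $\sigma_v=\sigma$ a.e. Both fields lie in $H^1_{\rm loc}$, so also $g=f$ a.e. off $E$.

Test the difference of the two equations with $\max\{-1,\min\{1,(u-v)/\varepsilon\}\}$ and let $\varepsilon\to0$. Monotonicity of $\nabla G$ gives $\lambda|E|\le\int_E|f|$. It follows that

$$
|E|\le\frac2\lambda\int_{\{|f|>\lambda/2\}}|f|\le4m(\lambda),\qquad \|g\|_2^2\le5\lambda^2m(\lambda),\qquad\|g\|_1\le\|f\|_1 .
$$

Apply Proposition 4.1 to $v$ and use Chebyshev's inequality:

$$
|\{|\sigma|>d\lambda\}|\le|E|+\frac{\|\sigma_v\|_2^2}{d^2\lambda^2}\le49\kappa\,m(\lambda)+\frac{4\ell\|f\|_1}{d\,\lambda^2}.
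$$

Multiply by $p\,d^p\lambda^{p-1}$ and integrate over $\lambda>\ell/d$. Since

$$
\int_0^\infty\lambda^{p-1}m(\lambda)\,d\lambda=\Big(\frac1{p-1}+\frac1{2-p}\Big)\|f\|_p^p,
$$

we obtain $\|\sigma\|_p^p\le\ell^p|\Omega|+C_p\big(\kappa d^p\|f\|_p^p+\ell^{p-1}d\|f\|_1\big)$. ∎

**Proposition 4.3.** *Let $n=2$.*

i) *The estimate (4.1) holds for $2<p<\infty$.*

ii) *If $\Lambda>0$ and $|f|\le\Lambda$, then $\int_\Omega\exp\big(|\sigma|/(8d\Lambda)\big)\le C|\Omega|$, where $C$ depends only on $\kappa$ and $\ell/(d\Lambda)$.*

*Proof.* Assume that the data are smooth, and put $E_\lambda=\{|\sigma|>\lambda\}$. First take $c=0$, $t=1$ and $\Phi=1_{\{|y|>\lambda\}}$ in (3.3). With (3.1) this gives

$$
k(\{|\hat\sigma|>\lambda\})+\int_{E_\lambda}(\det M)_-=\int_{E_\lambda}(\det M)_+\le\frac14\int_{E_\lambda}f^2.\tag{4.2}
$$

Next take $c=1$, $t>0$ and $\Phi=1_{\{|y|>t\lambda+d\}}$. For $x\in\overline\Omega$ and $z\in\mathbb R^2$,

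$$
1_{\{|z|>\lambda+2d/t\}}\le\Phi(x+tz)\le1_{\{|z|>\lambda\}}.
$$

Since $\det(I+tM)=1-tf+t^2\det M$, the relations (3.3), (4.2) and (3.2) yield

$$
|E_{\lambda+2d/t}|\le t\int_{E_\lambda}|f|+\frac{t^2}4\int_{E_\lambda}f^2+t\int_{\partial\Omega\cap\{\kappa|s|+\ell>\lambda\}}|s| .\tag{4.3}
$$

i) Choose $t=2d/\lambda$, multiply by $\lambda^{p-1}$ and integrate in $\lambda$. We get

$$
\|\sigma\|_p^p\le C_p\Big(d\int_\Omega|f||\sigma|^{p-1}+d^2\int_\Omega f^2|\sigma|^{p-2}+d\int_{\partial\Omega}|s|(\kappa|s|+\ell)^{p-1}\Big).
$$

Young's inequality and Lemma 3.1 give (4.1).

ii) Choose $t=1/(4\Lambda)$. For $\lambda\ge\kappa d\Lambda+\ell$ the boundary term in (4.3) vanishes by Lemma 3.1. Hence $|E_{\lambda+8d\Lambda}|\le|E_\lambda|/3$. Iterate this inequality and use $e<3$. ∎

## 5 An existence theorem

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, and let $F$ be any integrand.*

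i) *Suppose that $1<p\le2$, or that $n=2$ and $1<p<\infty$. For every $f\in L_p(\Omega)$ the program (1.1) has a multiplier with*

$$
\|\sigma\|_p\le C(p,\kappa)\big(d\,\|f\|_p+\ell\,|\Omega|^{1/p}\big).
$$

ii) *If $n=2$, $\Lambda>0$ and $|f|\le\Lambda$, there is a multiplier with $\exp\big(|\sigma|/(8d\Lambda)\big)\in L_1(\Omega)$.*

*Proof.* First let $f$ be bounded, and let $u_\varepsilon,\sigma_\varepsilon$ solve (2.2) for $G_\varepsilon$. Since $F_\varepsilon(\xi)\ge(|\xi|-R)_+^2/(2\varepsilon)$, the functions $u_\varepsilon$ are bounded in $H^1_0$. By Proposition 4.1 the fields $\sigma_\varepsilon$ are bounded in $L_2$. Pass to weak limits $u$ and $\sigma$ along a sequence $\varepsilon\to0$. Then $\sigma$ is a flow.

Put $z_\varepsilon=\sigma_\varepsilon-\varepsilon\nabla u_\varepsilon$ and $\zeta_\varepsilon=\nabla u_\varepsilon-\varepsilon z_\varepsilon$. Then $z_\varepsilon\in\partial F(\zeta_\varepsilon)$, $z_\varepsilon\rightharpoonup\sigma$ and $\zeta_\varepsilon\rightharpoonup\nabla u$. By weak lower semicontinuity,

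$$
\int\big(F(\nabla u)+F^*(\sigma)\big)\le\lim\int z_\varepsilon\cdot\zeta_\varepsilon=\lim\int fu_\varepsilon=\int\sigma\cdot\nabla u .
$$

Hence $u\in X$ and $\sigma\in\partial F(\nabla u)$ a.e. The bounds of Section 4 pass to the weak limit by convexity.

For general $f\in L_p$, take bounded truncations $f_j\to f$, and let $\sigma_j$ be the multipliers just constructed. A subsequence converges weakly in $L_p$ to a flow $\sigma$ that satisfies the stated bound. Functions of finite energy are bounded by $Rd$, so $\min J$ depends continuously on $f\in L_1$. Lemma 2.3 and lower semicontinuity give $\int F^*(\sigma)\le-\min J$. Thus $\sigma$ is a multiplier. ∎

## 6 Sharpness of the exponent two

We first construct a field in the variables $(t,y)\in\mathbb R\times\mathbb R^2$. It has bounded divergence, and its first component reaches size $\Lambda$ on a tube whose cross-section has area slightly below $\Lambda^{-2}$.

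Fix $p>2$ and an odd integer $l\ge3$ with $p(1-1/l)>2$. Choose a smooth, even, $1$-periodic function $\gamma$ with $|\gamma|\le1$, equal to $1$ near $0$ and to $0$ near $1/2$, such that $\int_0^{1/2}\gamma^l=0$. Then $g(s)=\int_0^s\gamma^l$ is periodic, equals $s$ near $0$, and vanishes near $1/2$. It satisfies

$$
|g|\le1,\qquad|g'|\le1,\qquad|g''|\le C|g'|^{1-1/l}.
$$

For large $\Lambda$ put $\tau=\Lambda^{-l/(l-1)}$. By the choice of $l$,

$$
\Lambda\tau^{2/p}\to\infty\qquad\text{as }\Lambda\to\infty.\tag{6.1}
$$

Choose a smooth even function $h$ with $h(0)=0$ and $0\le h''\le\Lambda/2$, such that $h''=\Lambda/2$ on $[-\tau,\tau]$ and $h''=0$ outside $[-2\tau,2\tau]$. Then $|h'|\le1$ and $h''(s)|s|^{1-1/l}\le1$. On $\mathbb R^2$ define

$$
H(\eta)=h(\eta_1)+h(\eta_2),\qquad v_0(z)=g(z_1)g(z_2),\qquad m_0=\nabla H(\nabla v_0).
$$

The first row of $\nabla m_0=(M_{ij})$ is

$$
M_{11}=h''\big(g'(z_1)g(z_2)\big)g''(z_1)g(z_2),\qquad M_{12}=h''\big(g'(z_1)g(z_2)\big)g'(z_1)g'(z_2).
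$$

Exchanging $z_1$ and $z_2$ gives $M_{22}$ and $M_{21}$. Thus the diagonal entries are bounded independently of $\Lambda$, the other two are bounded by $\Lambda/2$, and

$$
q:=M_{12}M_{21}/\Lambda^2\in[0,1/4].
$$

On $S_0=[-\tau,\tau]^2$ we have $M_{11}=M_{22}=0$ and $q=1/4$. The functions $v_0$, $m_0$ and $q$ vanish near the *grid*, by which we mean the lines $z_i\in\frac12+\mathbb Z$.

For $|t|\le3/2$ and large $\Lambda$, the map $tm_0/\Lambda$ is a contraction. Hence

$$
z\mapsto y=z-t\,m_0(z)/\Lambda
$$

is a diffeomorphism. It commutes with integer translations and is the identity near the grid. Let $D(t,z)$ be its Jacobian and $z=Z(t,y)$ its inverse. Evaluating the right-hand sides at $z=Z(t,y)$, define

$$
v=v_0+\frac t\Lambda\big(H(\nabla v_0)-m_0\cdot\nabla v_0\big),\qquad m=m_0,\qquad\theta=\frac{q(1-t^2)}{1-t^2q}.
$$

**Lemma 6.1.**

i) *We have $v_t=H(\nabla_yv)/\Lambda$ and $m=\nabla H(\nabla_yv)$. The map $Z$ is constant along the field $(\Lambda,-m)$.*

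ii) *For $|t|\le1$ we have $0\le\theta\le1$ and $|\operatorname{div}(\Lambda\theta,(1-\theta)m)|\le C_0$, with $C_0$ independent of $\Lambda$.*

iii) *For $z\in S_0$ we have $D\le1$ and $\theta D=(1-t^2)/4$.*

*Proof.* Differentiating the definition of $v$ gives $dv=\nabla v_0\cdot dy+\Lambda^{-1}H(\nabla v_0)\,dt$. Also, $y$ moves with velocity $-m/\Lambda$ when $z$ is fixed. This proves i).

Next,

$$
D=(1-tM_{11}/\Lambda)(1-tM_{22}/\Lambda)-t^2q=1-t^2q+E,
$$

where $|E|+|\partial_tE|\le C/\Lambda$, and $E=0$ on $S_0$. This proves iii).

Finally, write the field in ii) as $(\Lambda,0)-\Lambda(1-\theta)(1,-m/\Lambda)$. With $\partial_t$ taken at fixed $z$, its divergence is

$$
-\frac\Lambda D\,\partial_t\big((1-\theta)D\big)=-\frac{\Lambda(1-q)}D\,\partial_t\Big(\frac E{1-t^2q}\Big).
$$

This is bounded independently of $\Lambda$. ∎

Call a compactly supported field $\sigma\in L_1(\mathbb R^n;\mathbb R^n)$ *optimal for $(F,f)$* if it minimizes $\int F^*(\sigma)$ among all such fields with $-\operatorname{div}\sigma=f$ in $\mathbb R^n$.

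**Lemma 6.2.** *Let $n\ge3$, $p>2$, $N_0>0$ and $0<\varrho\le1/2$. Let $e$ be a unit vector and $B$ a ball. There are a finite convex function $\Psi\ge0$ and a function $f$ supported in $B$, with $|f|\le1$ and $\int f=0$, such that:*

i) *$\Psi(\xi)=0$ whenever $|\xi|\le2$ and $\xi\cdot e\le1-\varrho$;*

ii) *if $F$ is an integrand with $F\ge\Psi$ everywhere and $F=\Psi$ on $B(e,\varrho)$, then every optimal field for $(F,f)$ satisfies $\|\sigma\|_p\ge N_0$.*

*Proof.* It suffices to obtain $f$ supported in $[-2,2]^n$, with $|f|\le C_0+1$, and the lower bound $\|\sigma\|_p\ge\Lambda\tau^{2/p}/160$. A homothety of $\mathbb R^n$ and a multiplication of $\Psi,F,f,\sigma$ by a constant, both independent of $\Lambda$, then give the lemma by (6.1).

*Step 1. The data.* Use orthonormal coordinates $x=(t,y,y')\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$ with first axis $e$, and write $\xi=(\xi_0,\eta,\eta')$ accordingly.

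Fix $\Lambda$. We next choose a small $\varepsilon$ with $1/\varepsilon$ an odd integer, and put $b=\sqrt\varepsilon$. A small $\delta>0$ is chosen last. Below, $C$ may depend on $\Lambda$, but not on $\varepsilon,\delta,F$ or $\sigma$. The functions $v,m,\theta,Z$ are always evaluated at $(t,y/\varepsilon)$.

Put

$$
\Psi(\xi)=\max\big\{0,\ \ \delta H(\varepsilon\eta/\delta)+b(\xi_0-1),\ \ (\Lambda+b)(\xi_0-1)\big\}.\tag{6.2}
$$

Since $H(\eta)\le2|\eta|$, property i) holds once $4\varepsilon\le b\varrho$.

Let $U=(-\frac12,\frac12)^{n-1}$, $P=(-1,1)\times U$ and $\chi(t)=\min\{1,(2-|t|)_+\}$. Define

$$
\bar\sigma=b\,\chi(t)1_U(y,y')\,e+1_P\,\big(\Lambda\theta,\ \varepsilon(1-\theta)m,\ 0\big),\qquad f=-\operatorname{div}\bar\sigma .
$$

The second summand has zero normal component on $\partial P$. By Lemma 6.1, $|f|\le C_0+1$. Since $\bar\sigma$ has compact support, $\int f=0$.

*Step 2. An almost optimal potential.* Let

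$$
\zeta=\min\{1,(1+b-|t|)_+/b\}\cdot\big(1-\operatorname{dist}((y,y'),U)/b\big)_+ .
$$

Let $\psi_0(t)$ have derivative $\sup|v|/b$ on $\{1<|t|<1+b\}$ and derivative $0$ elsewhere. Put

$$
w=\zeta v-\psi_0,\qquad\bar u=t+\delta w .
$$

Then $|\varepsilon\nabla_yw|\le C$ and

$$
-(C/b)\,1_{\{1<|t|<1+b\}}\le w_t\le C\zeta .\tag{6.3}
$$

We take $\delta$ so small that $\nabla\bar u$, and its perturbations in Step 3, lie in $B(e,\varrho)$. For a field $\sigma$ put

$$
\mathcal G(\sigma)=F(\nabla\bar u)+F^*(\sigma)-\sigma\cdot\nabla\bar u\ge0 .
$$

Since $F(\nabla\bar u)=\Psi(\nabla\bar u)$ and $F^*\le\Psi^*$, we may replace $F$ by $\Psi$ when bounding $\mathcal G(\bar\sigma)$ from above.

On $P$, Lemma 6.1 i) shows that the last two entries of (6.2) are equal and nonnegative at $\nabla\bar u$. Their gradients are $(b,\varepsilon m,0)$ and $(\Lambda+b,0,0)$. The field $\bar\sigma$ is their convex combination with weights $1-\theta$ and $\theta$. Hence $\mathcal G(\bar\sigma)=0$ on $P$.

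Off $P$ we have $\bar\sigma=\rho e$ with $0\le\rho\le b\,1_U$. Since $\rho e\in\partial\Psi(e)$ and $\Psi(e)=0$, we have $\Psi^*(\bar\sigma)=\rho$. So

$$
\mathcal G(\bar\sigma)\le\Psi(\nabla\bar u)-\delta\rho w_t .
$$

The first term is at most $C\delta$ and vanishes outside $\operatorname{supp}\zeta$, while $|\operatorname{supp}\zeta\setminus P|\le Cb$. The second term is controlled by (6.3). Thus $\int\mathcal G(\bar\sigma)\le C\delta b$.

Now let $\sigma$ be optimal for $(F,f)$. Since $\int(\sigma-\bar\sigma)\cdot\nabla\bar u=0$, we get

$$
\int\mathcal G(\sigma)\le\int\mathcal G(\bar\sigma)\le C\delta b .\tag{6.4}
$$

*Step 3. The form of $\sigma$ on $P$.* Write $\sigma=(b+\Lambda\tilde\theta,\ \varepsilon\tilde m,\ \sigma')$. Whenever $\nabla\bar u+\omega\in B(e,\varrho)$, Fenchel's inequality gives

$$
\sigma\cdot\omega\le\mathcal G(\sigma)+\Psi(\nabla\bar u+\omega)-\Psi(\nabla\bar u).\tag{6.5}
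$$

Taking $\omega=\delta(0,0,k')$ with $|k'|=1$ gives $|\sigma'|\le\mathcal G(\sigma)/\delta$.

Next take $\omega=\delta\sqrt b\,(m\cdot k/\Lambda,\ k/\varepsilon,\ 0)$ with $k\in\mathbb R^2$, $|k|=1$. We have

$$
0\le H(\eta+\sqrt b\,k)\le H(\eta)+\sqrt b\,\nabla H(\eta)\cdot k+\Lambda b/4 .
$$

It follows that each of the three entries of (6.2), evaluated at $\nabla\bar u+\omega$, is at most

$$
\Psi(\nabla\bar u)+\delta\big((1+b/\Lambda)\sqrt b\;m\cdot k+\Lambda b\big).
$$

Inserting this into (6.5) gives

$$
\sqrt b\;k\cdot\big(\tilde m-(1-\tilde\theta)m\big)\le\mathcal G(\sigma)/\delta+\Lambda b .
$$

Take the supremum over $k$ and use (6.4). We obtain

$$
\int_P\big(|\tilde m-(1-\tilde\theta)m|+|\sigma'|\big)\le C\sqrt b .\tag{6.6}
$$

*Step 4. The lower bound.* Choose a smooth periodic function $\beta$ with $0\le\beta\le1$, supported in $S_0+\mathbb Z^2$, such that $\int_{S_0}\beta=\tau^2$. Choose $\beta_1\in C_c^\infty((-\frac12,\frac12)^{n-3})$ with $0\le\beta_1\le1$ and $\int\beta_1\ge1/2$. If $n=3$, put $\beta_1=1$.

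Let $\phi(t)=(\min\{t,1-t\})_+$ and $\Theta=\beta(Z)\beta_1(y')$. The function $\psi=1_P\,\phi\,\Theta$ is Lipschitz, and $|\varepsilon\nabla_y\psi|+|\nabla_{y'}\psi|\le C$. On $P$,

$$
\sigma-\bar\sigma=(\tilde\theta-\theta)(\Lambda,-\varepsilon m,0)+\big(0,\ \varepsilon(\tilde m-(1-\tilde\theta)m),\ \sigma'\big).
$$

By Lemma 6.1 i), $\Theta$ is constant along $(\Lambda,-\varepsilon m,0)$. Hence the identity $\int(\sigma-\bar\sigma)\cdot\nabla\psi=0$ and (6.6) give

$$
\Lambda\Big|\int_P(\tilde\theta-\theta)\,\phi'\,\Theta\Big|\le C\sqrt b .
$$

By periodicity and Lemma 6.1 iii),

$$
\int_P\theta\,\phi'\,\Theta=\frac{\tau^2}4\int\beta_1\int_0^1(1-t^2)\phi'(t)\,dt\ge\frac{\tau^2}{32}.
$$

The same lemma shows that $S=\{x\in P:\ t>0,\ \Theta\ne0\}$ has measure at most $4\tau^2$. Since $\Lambda|\tilde\theta|\le|\sigma|+b$, for small $\varepsilon$ we get

$$
\int_S|\sigma|\ge\frac{\Lambda\tau^2}{32}-C\sqrt b\ge\frac{\Lambda\tau^2}{40}.
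$$

Hölder's inequality now gives $\|\sigma\|_p\ge\Lambda\tau^{2/p}/160$. ∎

**Theorem 6.3.** *Let $n\ge3$, and let $\Omega\subset\mathbb R^n$ be bounded, open and convex. There are an integrand $F$ and a function $f\in L_\infty(\Omega)$ such that no multiplier of (1.1) belongs to $L_p$ for any $p>2$.*

*Proof.* Choose distinct unit vectors $e_j$, each isolated from the others, and put

$$
\varrho_j=\tfrac14\inf_{i\ne j}(1-e_i\cdot e_j)\in(0,\tfrac12].
$$

For $i\ne j$ and $\xi\in B(e_j,\varrho_j)$ we have $\xi\cdot e_i\le1-\varrho_i$. Choose also disjoint balls $Q_j=B(x_j,6r_j)\subset\Omega$.

Apply Lemma 6.2 with $p=2+1/j$, $N_0=j$, the parameters $\varrho_j,e_j$, and the ball $B(x_j,r_j)$. This gives $\Psi_j$ and $f_j$. Define

$$
F=\sup_j\Psi_j\ \text{ on }B_2,\qquad F=+\infty\ \text{ elsewhere},\qquad f=\sum_jf_j .
$$

Then $F$ is an integrand that vanishes on $B_{1/2}$. It dominates each $\Psi_j$ and equals $\Psi_j$ on $B(e_j,\varrho_j)$.

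Let $u$ solve (1.1). It is $2$-Lipschitz. Let $u_j$ be the truncation of $u-u(x_j)$ between the two functions $\pm\frac12(5r_j-|x-x_j|)_+$. Then:

- $u_j=u-u(x_j)$ on $B(x_j,r_j)$, and $u_j=0$ outside $B(x_j,5r_j)$;
- $F(\nabla u_j)\le F(\nabla u)$ a.e., because $\nabla u_j$ either equals $\nabla u$ or lies in $B_{1/2}$.

Since $\int f_j=0$, it follows that $\sum_ju_j$ is again a solution.

Let $\sigma$ be any multiplier. By Lemma 2.3, $\sigma\in\partial F(\nabla\sum_ju_j)$ a.e. Because $\partial F(0)=\{0\}$, the field $\sigma$ vanishes on $Q_j\setminus B(x_j,5r_j)$. Therefore $\sigma_j=1_{Q_j}\sigma$ satisfies

$$
-\operatorname{div}\sigma_j=f_j,\qquad\nabla u_j\in\partial F^*(\sigma_j)\qquad\text{on all of }\mathbb R^n .
$$

So $\sigma_j$ is optimal for $(F,f_j)$. Lemma 6.2 gives $\|\sigma\|_{2+1/j}\ge j$ for every $j$. Since $\Omega$ is bounded, $\sigma\notin L_p$ for all $p>2$. ∎

Theorems 5.1 and 6.3 together answer Problem 1.1.

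**Corollary 6.4.** *Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, with $n\ge2$, and let $1<p<\infty$. The following are equivalent.*

i) *For every integrand and every $f\in L_p(\Omega)$, the program (1.1) has a multiplier in $L_p$.*

ii) *The same holds for every integrand and every $f\in L_\infty(\Omega)$.*

iii) *$p\le2$ or $n=2$.*

## 7 Lagrange duality with box constraints

We now return to the form of program used in [7]. Let $F_0,\varphi:\mathbb R^n\to\mathbb R$ be convex, with $\varphi(0)<0$ and $\{\varphi\le0\}$ bounded. For constants $\alpha\le0\le\beta$ consider

$$
\min\int_\Omega\big(F_0(\nabla w)-fw\big)\qquad\text{s.t.}\quad w\in X,\quad\varphi(\nabla w)\le0,\quad\alpha\le w\le\beta .\tag{7.1}
$$

**Theorem 7.1.** *Let $(n,p)$ be as in Theorem 5.1 i), and let $f\in L_p(\Omega)$. There are nonnegative functions $y^*,x_1^*,x_2^*\in L_p(\Omega)$ such that the value of (7.1) equals*

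$$
\min_{w\in X}\int_\Omega\Big(F_0(\nabla w)-fw+y^*\varphi(\nabla w)+x_1^*(\alpha-w)+x_2^*(w-\beta)\Big).
$$

*Proof.* We may assume $F_0\ge F_0(0)=0$. Let $F$ equal $F_0$ on $\{\varphi\le0\}$ and $+\infty$ elsewhere. Let $u$ solve (7.1); it exists as in Lemma 2.3.

Truncating $w$ to $[\alpha,\beta]$ does not increase $F(\nabla w)$. Hence $u$ minimizes

$$
J(w)+\int_\Omega|f|\operatorname{dist}(w,[\alpha,\beta])
$$

over all of $X$. The penalty is convex and continuous on $L_{p/(p-1)}$. By the Moreau–Rockafellar sum rule, $u$ solves (1.1) with datum $f-x_2^*+x_1^*$, where

$$
0\le x_i^*\le|f|,\qquad x_1^*(\alpha-u)=x_2^*(u-\beta)=0 .
$$

Theorem 5.1 gives a multiplier $\sigma\in L_p$ for this datum. By [18, Theorem 23.8 and Corollary 23.7.1] and measurable selection,

$$
\sigma=\sigma_0+y^*z,\qquad\sigma_0\in\partial F_0(\nabla u),\quad z\in\partial\varphi(\nabla u),\quad y^*\ge0,\quad y^*\varphi(\nabla u)=0 .
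$$

The field $\sigma_0$ is bounded. Where $y^*>0$, we have $R|z|\ge z\cdot\nabla u\ge-\varphi(0)$. Hence $y^*\in L_p$.

Finally, for every $w\in X$,

$$
F_0(\nabla w)+y^*\varphi(\nabla w)\ge F_0(\nabla u)+\sigma\cdot\nabla(w-u),
$$

with equality at $w=u$. Integrating proves the theorem. ∎

**Example 7.2.** Theorem 5.1 does not extend to all Lipschitz domains. Let $\Omega$ be a polygon with a re-entrant corner, let $F$ be the indicator function of the unit disc, and let $f=1$. The solution is the distance to the boundary. In a small sector at the corner it equals the distance $\rho$ to the corner. There every multiplier has the form $a\nabla\rho$, with $a\ge0$ and $\partial_\rho(\rho a)=-\rho$. Thus $a\ge c/\rho$ near the corner, and $a\notin L_2$.

**Remark 7.3.** For $p=\infty$, Theorem 6.3 gives a negative answer when $n\ge3$. In the plane we have proved exponential integrability. We do not know whether bounded data always have a bounded multiplier there.
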